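# Learning Personalized Bids from Incremental Value Alone: Contextual Reinforcement Learning without Models or Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertisement changes what a customer buys later and what later advertisements are worth. Known regret guarantees for bidding under such effects require correct models of conversions, customer dynamics and competing bids. We show that it is enough to model one function: the incremental value of an impression, which is also the optimal bid. Suppose this function lies in a class $\mathcal F$ and depends on the customer's history through one of $S$ observed cells. We give an algorithm with regret $\tilde O(MS\sqrt{T\log|\mathcal F|})$ over $T$ customers, where $M$ is the monetary scale of one customer. Contexts may be adversarial, customers may have arbitrary hidden states, and conversions need only a second moment. The learner sees no prices. Its feedback is whether it won each auction and the total profit from each customer. The dependence on $M$, $T$ and $\log|\mathcal F|$ is optimal up to logarithmic factors, and the guarantee extends to hard budgets. In contrast, a class that merely contains some optimal policy can require exponentially many customers.

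## 1 Introduction

An automated bidder meets the same customer in many auctions. An impression may produce a purchase long after it is shown, and it may strengthen or weaken the next impression. These effects vary across customers, and they must be learned while the campaign runs.

Cheng, Zhao and Xu (2025) formulate this task as a contextual Markov decision process (CMDP). They obtain regret $\tilde O(dH^2\sqrt T)$ for $T$ customers, $H$ auctions per customer and $d$-dimensional contexts. In their model, conversions are Poisson with means linear in the context, only the last two impressions matter, and competing bids are lognormal and always revealed. They leave open guarantees for neural models with heavy-tailed conversions and for budget constraints.

**Limitations of existing guarantees.** Their analysis estimates the whole environment, so every part of it must be specified correctly. General CMDP theory likewise assumes a class containing the true dynamics (Levy et al., 2023, 2026), closure under Bellman backups (Agarwal and Zhang, 2022), or deterministic transitions (Zhang, 2022).

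A second-price bidder, however, uses only one number: the long-run gain from winning rather than losing. Is a model of that number enough for learning? With one auction per customer, this is a treatment-effect problem. With many, the gain depends on optimal behavior in the future, and that future follows dynamics that may never recur for another customer. Appendix A discusses earlier work further.

**Contribution of this paper.** We answer the question affirmatively for every finite function class, and for infinite classes by covering (Theorem 4.1). To our knowledge, this is the first regret bound for bidding with long-term effects that needs no model of conversions, dynamics or prices. It covers neural classes and finite-variance conversions, and it extends to hard budgets (Theorem 4.4). The method also learns finite-action CMDPs from the optimal advantage function alone (Theorem 4.5).

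The main tool is a signed kernel on the hypothesis class, which lets one episode score every hypothesis at once. Lower bounds show which parts of the rate are necessary, and that knowing only the optimal decisions would not suffice (Theorem 4.6).

## 2 Modeling Personalized Ad Impact by Incremental Value

**Notation.** We write $[n]=\{1,\dots,n\}$ and $c_+=\max(c,0)$. The symbol $O(\cdot)$ hides absolute constants, and $\tilde O(\cdot)$ also hides logarithms. Throughout, $T\ge2$ and $\ell=\lceil\log_2T\rceil$.

**Definition 2.1 (Customer).** A context $x$ determines an unknown process with hidden states $z_1,\dots,z_H$ in an arbitrary measurable space. A state includes the round number and may encode the entire past. Round $h$ proceeds as follows.

1. The learner sees a cell $s_h=s(z_h)\in[S]$ and bids $a_h\in[-B,B]$.
2. A price $m_h\in(0,B]\cup\{\infty\}$ is drawn with distribution function $G_{z_h}$. Given $(x,z_h)$, it is independent of the bid and the past.
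3. The learner sees $o_h=\mathbf 1\{m_h\le a_h\}$.
4. Conversions $y_h\ge0$ and the next state are drawn from a law that depends on $(x,z_h,o_h)$.

Let $Y=\sum_hy_h$ and $C=\sum_hm_ho_h$. After round $H$, the learner sees the profit $R=Y-C$.

A nonpositive bid means opting out, and a price above the platform's bid cap is recorded as $\infty$. A cell might record recency, frequency or funnel stage. The cells need not form a Markov process. We usually suppress $x$ in the notation.

**Definition 2.2 (Incremental value).** Let $V^*(z)$ be the optimal expected remaining profit of a bidder who knows the process and sees its hidden state. Put

$$Q^*(z,o)=\mathbb E[y+V^*(z')\mid z,o],\qquad v^*_x(z)=Q^*(z,1)-Q^*(z,0).$$

The bid $a$ is worth $Q^*(z,0)+\mathbb E[(v^*_x(z)-m)\mathbf 1\{m\le a\}]$. Hence bidding $v^*_x(z)$, clipped to the allowed range, is optimal.

**Assumption 2.3.** The learner knows $\sigma,\varepsilon\ge0$ and a finite class $\mathcal F$ of functions $f(x,s)\in[-B,B]$ with the following properties.

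- From every state, and under every rule for choosing the outcomes $o_h$, the remaining conversions have second moment at most $\sigma^2$.
- Some $f^*\in\mathcal F$ satisfies $|f^*(x,s(z))-v^*_x(z)|\le\varepsilon$ for all $x$ and $z$.

The scale of the problem is $M=\sigma+2HB$. In particular, $\mathbb ER^2\le M^2$ under every policy. If $B$ and the per-round second moments are constants, then $M=O(H)$.

**Remark 2.4.** If each $G_z$ is strictly increasing on $[0,B]$ and $0\le v^*_x\le B$, then $v^*_x(z)$ is the only optimal bid in $[0,B]$. With $\varepsilon=0$, the second condition then says exactly that $\mathcal F$ contains the optimal bidding policy.

If the incremental value is $b$, the loss from bidding $a$ is

$$D_z(b,a)=\mathbb E_m\big[(b-m)_+-(b-m)\mathbf 1\{m\le a\}\big]=\int_a^b\big(G_z(m)-G_z(a)\big)\,dm. \tag{1}$$

The price $m=\infty$ contributes zero, and $D_z$ is 1-Lipschitz in $b$. Let $V^*_x=\mathbb E[V^*(z_1)\mid x]$. The next identity is the basis of advantage learning in causal inference (Murphy, 2003; Robins, 2004).

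**Fact 2.5.** *Under every policy, $\mathbb E\big[R+\sum_hD_{z_h}(v^*_x(z_h),a_h)\big]=V^*_x$.*

Indeed, $\mathbb E[y_h-m_ho_h+V^*(z_{h+1})\mid z_h,a_h]=V^*(z_h)-D_{z_h}(v^*_x(z_h),a_h)$, and these equations telescope.

### 2.1 Learning goal: regret against an informed bidder

Before customer $t$ is served, an adversary who knows the past chooses and reveals $x_t$. The regret is

$$\mathrm{Reg}_T=\mathbb E\sum_{t=1}^T\big(V^*_{x_t}-R_t\big).$$

## 3 Algorithm Design

In this section and in the upper-bound proofs, we rescale money so that $M=1$. Thus $2HB\le1$.

The algorithm keeps a distribution $p$ on $\mathcal F$. For each customer it draws $g\sim p$, bids mostly according to $g$, and then reweights every hypothesis. We write $b_f(s)=f(x,s)$ for the current context. The symbol $\mathbb E_f$ denotes the average over $f\sim p$ with everything else fixed.

**Scoring all hypotheses with one episode.** Suppose for now that the learner bids exactly $b_g$ and sees the prices. Hypothesis $f$ claims that round $h$ cost $(b_f(s_h)-m_h)_+$ if it was lost, and $(m_h-b_f(s_h))_+$ if it was won. Let $\Gamma_f$ be the sum of these claims. Then $\Gamma_g=0$ on every trajectory.

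Suppose also that $f\mapsto\Gamma_f$ always lies in a known $r$-dimensional space containing the constants. Let $P$ be the reproducing kernel of that space in $L^2(p)$, and give $f$ the score

$$P(g,f)\,(R+\Gamma_f).$$

For the true hypothesis, Fact 2.5 shows that the expected score is $V^*_x$. For every trajectory, the average score over $f$ is $R+\Gamma_g=R$. The learner's regret therefore equals its regret in a full-information experts problem. The scores have second moment $O(r)$, on average over $f$.

Two obstacles remain. The claimed losses span a space of unbounded dimension, and they depend on prices that are not observed.

**A kernel for continuous prices.** A *hinge* is a function of the form $u(f)=(b_f(s)-m)_+$ or $u(f)=(m-b_f(s))_+$, with $s\in[S]$ and $|m|\le B$. We replace exact reproduction by a one-sided inequality for hinges. Set

$$r=5000S^2\ell^3,\qquad \kappa=1600r\ell^2=O(S^2\ell^5).$$

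**Lemma 3.1 (Hinge kernel).** *Let $\kappa\le\Lambda\le T$. For every $p$ and $x$, there are symmetric functions $K$ and $N\ge0$ on $\mathcal F^2$, and functions $\beta:\mathcal F\to[0,4]$ and $\lambda:\mathcal F\to[1,\Lambda]$, such that the following hold for every $g$.*

- **(K1)** $\mathbb E_fK(g,f)=1-\beta(g)$ *and* $\mathbb E_fN(g,f)=1$.
- **(K2)** *For every hinge $u$ with $u(g)=0$,*
$$\mathbb E_f[K(g,f)u(f)]\le-\mathbb E_f[N(g,f)u(f)]+2B/T.$$
- **(K3)** $|\mathbb E_f[K(g,f)(b_f(s)-m)]|\le14B$ *for all $s$ and all $|m|\le B$.*
- **(K4)** $K(g,f)^2\le\lambda(g)N(g,f)$ *and* $|K(g,f)|\le\lambda(g)$ *for all $f$.*
- **(K5)** $\mathbb E_f\lambda(f)\le\kappa$ *and* $\mathbb E_f\beta(f)\le\kappa/\Lambda$.

Appendix B constructs the kernel. The negative term in (K2) pays for learning without prices.

**Estimating losses from wins alone.** In round $h$, define for $a\in[-B,B]$

$$\chi_f(a)=\mathbf 1\{a\le b_f(s_h)\}-\mathbf 1\{a\le b_g(s_h)\},$$

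$$\varphi_h(a)=\frac1{14B}\Big(\frac{\lambda(g)}\Lambda+\mathbb E_f\big[N(g,f)\,|\chi_f(a)|\big]\Big). \tag{2}$$

The function $\varphi_h$ is positive and has integral at most $2/7$. With probability $\int\varphi_h$, the learner *probes*: it sets $I_h=1$ and draws its bid with density proportional to $\varphi_h$. Otherwise it sets $I_h=0$ and bids $b_g(s_h)$.

Let $\Phi_h(a)$ be the probability that this random bid is at least $a$. The estimated losses are

$$\hat D_h(f)=o_h\Big[I_h\,\frac{\mathbf 1\{a_h\le b_f(s_h)\}-\Phi_h(a_h)}{\varphi_h(a_h)}-\big(b_f(s_h)-a_h\big)\Big],\qquad \hat\Gamma_f=\sum_{h=1}^H\hat D_h(f). \tag{3}$$

> **Algorithm 1: Kernel-Weighted Incremental Bidding**
>
> Start with $p$ uniform on $\mathcal F$. For each customer:
>
> 1. Observe $x$ and compute $(K,N,\beta,\lambda)$ from Lemma 3.1.
> 2. Draw $g\sim p$. In each round, bid by the rule built from (2).
> 3. Observe $R$. For each $f$, compute $\hat\Gamma_f$ by (3) and set
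> $$X_f=\eta\big(\beta(f)+K(g,f)\hat\Gamma_f\big)+2\eta^2K(g,f)^2,\qquad Z_f=\eta K(g,f)R.$$
> 4. Multiply $p(f)$ by $W_f=e^{X_f}(1+Z_f+Z_f^2)$ and normalize.

**Remark 3.2 (Tuning).** We take

$$L=\log(e|\mathcal F|)+TH^2\varepsilon^2,\qquad \eta=\sqrt{L/(\kappa T)},\qquad \Lambda=1/(18\eta).$$

If $T\ge324\kappa L$, then $\kappa\le\Lambda\le T$, as Lemma 3.1 requires. Otherwise the algorithm bids arbitrarily. The quadratic factor in step 4 accommodates unbounded profits.

## 4 Analysis of the Regret Bound

**Theorem 4.1 (Incremental value suffices).** *Under Assumption 2.3, Algorithm 1 satisfies*

$$\mathrm{Reg}_T=O\Big(S\,\ell^{5/2}\big(M\sqrt{T\log(e|\mathcal F|)}+\varepsilon HT\big)\Big).$$

The bound does not depend on the number of contexts or hidden states, or on any regularity of the price distributions.

Suppose, for example, that the incremental value is represented by a neural network with $k$ bounded weights, and that the network is Lipschitz in those weights. A grid of accuracy $\varepsilon=M/(HT)$ then gives regret $\tilde O(MS\sqrt{kT})$. The Lipschitz constant enters only through a logarithm.

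The proof has two parts. First, the estimated losses retain, approximately, both properties of the ideal score in Section 3.

**Lemma 4.2 (Estimated losses).** *Condition on the past and on the current context, and write $K=K(g,f)$. Then:*

- **(a)** $\big|\mathbb E[R+\hat\Gamma_{f^*}\mid g]-V^*_x\big|\le H\varepsilon$.
- **(b)** $\mathbb E\,\mathbb E_f[K\hat\Gamma_f]\le2\kappa/\Lambda$.
- **(c)** $\mathbb E\,\mathbb E_f[K^2(1+\hat\Gamma_f^2)]\le23\kappa$.
- **(d)** $|K|\le\Lambda$ *and* $|K\hat\Gamma_f|\le9\Lambda$.

Part (b) is where the kernel and the probes fit together. A probe is costly only if it changes the outcome of the auction. By (2), the probability of a change at any given price is controlled by the negative term of (K2) at that same price. The two cancel price by price, so the learner never needs to know the price distribution.

Second, these properties imply low regret.

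**Lemma 4.3 (Reweighting).** *Let $\Lambda=1/(18\eta)\ge\kappa\ge1$. Consider any learner that, for each customer, fixes a symmetric $K$ and a function $\beta\in[0,4]$ with*

$$\mathbb E_fK(g,f)=1-\beta(g)\ \text{ for all }g,\qquad \mathbb E_f\beta(f)\le\kappa/\Lambda,$$

*then draws $g\sim p$ and updates $p$ as in Algorithm 1. If $V^*_x\le1$, $\mathbb E[R^2\mid g]\le1$ and (a)–(d) hold, then*

$$\mathrm{Reg}_T\le L/\eta+O(\eta\kappa T).$$

Because contexts may be adaptive, a budget multiplier can be treated as part of the context. Let $v^*_{x,\mu}$ be the incremental value when conversions are divided by $1+\mu$.

**Theorem 4.4 (Hard budgets).** *Suppose that contexts are i.i.d., that total payments may not exceed $\rho T$ for some $\rho\in(0,M]$, and that the learner sees $Y_t$ and $C_t$. Suppose Assumption 2.3 holds for $v^*_{x,\mu}$, with context $(x,\mu)$ and $\mu\in[0,M/\rho]$. Then some algorithm never exceeds the budget and has regret at most $O(M/\rho)$ times the bound in Theorem 4.1. The benchmark is the best budget-feasible policy that knows the environment.*

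With finitely many actions, the losses lie in a finite-dimensional space and the argument simplifies.

**Theorem 4.5 (CMDPs from advantages alone).** *Consider a CMDP with horizon $H$, $A$ actions, adaptive contexts, hidden states and $S$ observed cells. Only the total return is revealed, and its second moment is at most $M^2$ under every policy. Let $\mathcal F$ be a finite class of functions $f(x,s,a)\in[0,M/H]$ with $\min_af(x,s,a)=0$. Suppose that for some $f^*\in\mathcal F$, the value $f^*(x,s(z),a)$ is always within $\varepsilon$ of $V^*(z)-Q^*(z,a)$. Then some algorithm satisfies*

$$\mathrm{Reg}_T=O\Big(\sqrt{SA}\,\big(M\sqrt{T\log(e|\mathcal F|)}+\varepsilon HT\big)\Big).$$

The following lower bounds hold even if all states, prices and conversions are observed.

**Theorem 4.6 (Lower bounds).** *Let $\sigma\ge HB$.*

1. *Let $n\ge S\ge2$ and $H\ge1+\log_2S$. For all sufficiently large $T$, there is a class with $|\mathcal F|\le n$ for which every algorithm has regret $\Omega\big(M\sqrt{ST\log n/\log S}\big)$ on some instance satisfying Assumption 2.3 with $\varepsilon=0$.*
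2. *There is a class of $2^H$ bidding policies with the following property. For every algorithm and every $T\le2^{H-1}$, some instance with at most $2H$ states and $0\le v^*_x\le B$ has an optimal policy in the class, yet forces regret at least $BT/4$.*

Part 2 explains why the assumption concerns incremental values. They specify both the right decision and the cost of the wrong one, and the algorithm needs the second piece of information.

## 5 Discussion and Limitation

A bidder can learn personalized long-term ad effects at the $\sqrt T$ rate with a model of its optimal bid and nothing else. Several limitations remain.

- The upper bound is linear in $S$, while the lower bound scales as $\sqrt S$. We have not closed this gap.
- The result is statistical. The algorithm enumerates $\mathcal F$ and solves convex feasibility problems of size polynomial in $|\mathcal F|$. It is not efficient for neural classes, its constants are large, and we report no experiments.
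- The incremental value must be nearly constant on each cell, given the context. With a budget, the class must represent it for every multiplier.
- The argument uses truthfulness, so it does not cover first-price auctions.

---

# Appendix

## A Additional Discussion

### A.1 Related Work

Weed et al. (2016) study learning an unknown value in repeated second-price auctions. Wen et al. (2026) obtain regret $\tilde\Theta(\sqrt{dT})$ for marginal values with $d$ parameters under binary feedback. Krishnamurthy et al. (2018) allow arbitrary baselines in linear contextual bandits. In these settings an action does not change the value of later actions.

Badanidiyuru et al. (2022) treat mixed and delayed ad effects without personalization, and Cheng et al. (2025) add contexts. Heymann and Sakhi (2026) obtain rates faster than $\sqrt T$ from aggregated feedback, when the value depends on the time since the last win and the primitives are piecewise linear or smooth. All three estimate the primitives of the environment. Fikioris et al. (2024) handle budgets with a known reward for spacing wins. The description of the optimal bid as a long-run causal effect appears in Bompaire et al. (2021).

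For finite-action CMDPs with i.i.d. contexts, Levy et al. (2026) obtain nearly optimal regret from classes containing the true dynamics and losses. Their algorithm is oracle-efficient, whereas ours is not. Liu et al. (2025) are closest in spirit. They aggregate all models that share an optimal value function, and obtain $\sqrt T$ regret when both $Q^*$ and $V^*$ are linear. Our hypotheses specify neither function.

Several ingredients have precedents. The ideal score in Section 3 resembles the linear-bandit estimator of Dani et al. (2007), with hypotheses in place of actions, and it mirrors the rank argument of Russo and Van Roy (2016). Bubeck et al. (2017) use one-sided kernel inequalities in convex bandits. Alon and Pudlák (2003) combine coordinatewise approximation with rank bounds. The weights in Lemma D.1 are of the type used by Maronna (1976).

### A.2 On the Scope of Assumption 2.3

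The assumption by itself restricts neither dynamics nor prices. Fix any transition kernels, any price distributions and any $f\in\mathcal F$. Take a bounded function $V$ that vanishes after round $H$ and drops by at least $B$ along every transition. With $b=f(x,s(z))$, set

$$\mathbb E[y\mid z,o]=V(z)-\mathbb E(b-m)_++ob-\mathbb E[V(z')\mid z,o]\ \ge0.$$

Backward induction gives $V^*=V$ and $v^*_x(z)=f(x,s(z))$.

The model of Cheng et al. (2025) is a special case with $S=O(H^3)$ and $B=O(H)$. A cell consists of the round and their two recency coordinates. When the lognormal variances are bounded away from zero, as in their proof, the incremental value is Lipschitz in their $O(dH)$ parameters. Theorem 4.1 then gives regret $\mathrm{poly}(H)\,\tilde O(\sqrt{dT})$ without observing prices or per-round conversions. The power of $d$ is smaller than theirs, and the power of $H$ is larger.

## B Details of the Kernel: Proof of Lemma 3.1

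We use Lemmas D.1 and D.2. The construction proceeds in levels. Each level builds a bounded kernel for at least half of the remaining probability mass and passes the rest on.

**Step 1: The levels.** Set

$$\gamma=\frac1{2\ell},\qquad \delta=\frac1{200S\ell^2},\qquad \theta=\frac{\kappa}{4\Lambda}\in\Big[\frac1T,\frac14\Big].$$

Then $22S\ell/\delta\le r$ and $4r\delta^2=\gamma$.

Start with $q_0\equiv1$. Given $q_j:\mathcal F\to[0,1]$, let $\pi_j=\mathbb E_fq_j(f)$. If $\pi_j\le\theta$, stop and set $J=j$. Otherwise, proceed as follows.

1. Let $p_j(f)=p(f)q_j(f)/\pi_j$.
2. Take the space $\mathcal W_j$ given by Lemma D.2 for $p_j$. Its dimension is at most $r$.
3. Apply Lemma D.1 to $p_j$ and $\mathcal W_j$ with cap $2r$, obtaining $(\omega_j,P_j)$.
4. Set $q_{j+1}=(1-\omega_j)q_j$.

Lemma D.1 gives $\pi_{j+1}\le\pi_j/2$. Hence $1\le J\le\ell$ and $\sum_{j<J}1/\pi_j\le2/\theta$. By Bernoulli's inequality, $c_j:=(1-\gamma)^{-j}\le2$ for all $j\le J$. Define the symmetric kernel

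$$K_0(g,f)=\sum_{j<J}c_{j+1}\frac{q_j(g)q_j(f)}{\pi_j}\big(P_j(g,f)-\gamma\big).$$

Writing $\mathbb E_j$ for the average over $f\sim p_j$, we have for every function $u$

$$\mathbb E_f[K_0(g,f)u(f)]=\sum_{j<J}c_{j+1}q_j(g)\,\mathbb E_j\big[(P_j(g,f)-\gamma)u(f)\big]. \tag{4}$$

**Step 2: Constants, linear functions and hinges.** Since $c_{j+1}q_j(\omega_j-\gamma)=c_jq_j-c_{j+1}q_{j+1}$, taking $u\equiv1$ in (4) gives

$$\mathbb E_fK_0(g,f)=1-c_Jq_J(g). \tag{5}$$

The function $w(f)=b_f(s)-m$ belongs to every $\mathcal W_j$ and satisfies $|w|\le2B$. Using $\sum_jq_j\omega_j\le1$ and $J\gamma\le1/2$, we obtain

$$|\mathbb E_f[K_0(g,f)w(f)]|\le2\cdot2B\sum_{j<J}q_j(g)\big(\omega_j(g)+\gamma\big)\le6B. \tag{6}$$

Now let $u$ be a hinge with $u(g)=0$, and let $w\in\mathcal W_j$ be its approximation from Lemma D.2. Since $0\le w\le u$, we have $w(g)=0$, and so $\mathbb E_j[P_j(g,f)w(f)]=0$. Therefore

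$$\mathbb E_j[(P_j-\gamma)u]\le2r\,\mathbb E_j(u-w)-\gamma\,\mathbb E_ju\le(4r\delta^2-\gamma)\,\mathbb E_ju+\frac{4rB}{T^2}=\frac{4rB}{T^2}.$$

As $8r\ell\le\kappa\le T$, equation (4) yields

$$\mathbb E_f[K_0(g,f)u(f)]\le\frac{8r\ell B}{T^2}\le\frac BT. \tag{7}$$

**Step 3: The negative term.** Define

$$N_0(g,f)=\frac1{6r\ell}\sum_{j<J}\frac{q_j(g)q_j(f)}{\pi_j}\big(P_j(g,f)-\gamma\big)^2,\qquad n_0(g)=\mathbb E_fN_0(g,f).$$

By Lemma D.1, $\mathbb E_j(P_j-\gamma)^2\le2r-2\gamma\omega_j(g)+\gamma^2\le3r$. Thus $n_0\le1/2$. Set

$$N(g,f)=N_0(g,f)+\frac{(1-n_0(g))(1-n_0(f))}{1-\mathbb E_fn_0(f)},\qquad K=2K_0-N,\qquad \beta=2c_Jq_J.$$

The kernel $N$ is symmetric and nonnegative, its rows average to one, and $N\le N_0+2$. Equations (5), (7) and (6) now give (K1), (K2) and (K3), respectively. Moreover, $0\le\beta\le4$ and $\mathbb E_f\beta\le4\theta=\kappa/\Lambda$.

**Step 4: Size.** Let $\zeta(g)=\sum_{j<J}q_j(g)/\pi_j$. Then $1\le\zeta\le2/\theta$ and $\mathbb E_f\zeta=J$.

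Cauchy–Schwarz gives $K_0^2\le24r\ell\,\zeta(g)N_0$. Since $|P_j-\gamma|\le3r$, we also have $N\le\frac32r\zeta(g)+2\le4r\ell\,\zeta(g)$. Consequently,

$$K^2\le8K_0^2+2N^2\le200r\ell\,\zeta(g)\,N.$$

Take $\lambda=200r\ell\,\zeta$. Then $N\le\lambda(g)$, so (K4) holds. Finally, $1\le\lambda\le400r\ell/\theta\le\Lambda$ and $\mathbb E_f\lambda\le200r\ell^2\le\kappa$, which completes (K5). ∎

## C Proofs of the Theorems

### C.1 Proof of Theorem 4.1

If $T<324\kappa L$, then $\mathrm{Reg}_T\le2T\le36\sqrt{\kappa LT}$. Otherwise, Lemmas 3.1 and 4.2 supply the hypotheses of Lemma 4.3, which gives $\mathrm{Reg}_T=O(\sqrt{\kappa LT})$. Substitute $\kappa$ and $L$, and restore the scale $M$. ∎

### C.2 Proof of Lemma 4.2

Fix a round. Condition on $g$ and on the whole history up to the hidden state $z_h$. Drop the round index, write $b_f=b_f(s_h)$, and set $\nu=\lambda(g)/\Lambda\in(0,1]$. Define

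$$\xi(a)=\mathbf 1\{a\le b_g\}-\Phi(a)=\begin{cases}\int_{-B}^a\varphi,&a\le b_g,\\[2pt]-\int_a^B\varphi,&a>b_g.\end{cases}$$

By (2), $\varphi$ is nondecreasing on $[-B,b_g]$ and nonincreasing on $(b_g,B]$. Hence $|\xi(a)|\le2B\varphi(a)$.

**Part (a).** Let $\Psi(b)=\int_{-B}^bG_z$. Given the bid $a_h$, the outcome has mean $G_z(a_h)$. Therefore

$$\begin{aligned}\mathbb E\hat D(f)&=\int_{-B}^B\big(\mathbf 1\{a\le b_f\}-\Phi(a)\big)G_z(a)\,da-\mathbb E\big[(b_f-a_h)G_z(a_h)\big]\\&=\mathbb E\big[\Psi(b_f)-\Psi(a_h)-(b_f-a_h)G_z(a_h)\big]=\mathbb E\,D_z(b_f,a_h).\end{aligned}\tag{8}$$

Given $g$, the learner follows a randomized policy. Fact 2.5 and the Lipschitz property of $D_z$ now give (a).

**Part (b).** Fix a finite price $m$. Let $u_m(f)=(b_f-m)_+$ if $m>b_g$, and $u_m(f)=(m-b_f)_+$ otherwise. This hinge vanishes at $g$. Averaging the bracket in (1) over the bid gives

$$(b_f-m)_+-(b_f-m)\Phi(m)=u_m(f)+\xi(m)(b_f-m).$$

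Integrating (2) shows that

$$14B\,|\xi(m)|\le2B\nu+\mathbb E_f[Nu_m].$$

By (K2) and (K3),

$$\mathbb E_f\Big[K\big(u_m(f)+\xi(m)(b_f-m)\big)\Big]\le-\mathbb E_f[Nu_m]+\frac{2B}T+14B|\xi(m)|\le2B\Big(\frac1T+\nu\Big).$$

An infinite price contributes zero. Average over $m$, apply (8), and sum over the rounds. Since $2HB\le1$,

$$\mathbb E\,\mathbb E_f[K\hat\Gamma_f]\le\frac1T+\frac{\mathbb E\lambda(g)}\Lambda\le\frac{2\kappa}\Lambda.$$

**Part (c).** The numerator in (3) equals $\chi_f(a_h)+\xi(a_h)$. Thus

$$|\hat D(f)|\le I\,\frac{|\chi_f(a_h)|}{\varphi(a_h)}+4B. \tag{9}$$

Using $\chi_f^2=|\chi_f|$ and (2), we find

$$\mathbb E\,\mathbb E_f[N\hat D(f)^2]\le2\int_{-B}^B\frac{\mathbb E_f[N|\chi_f(a)|]}{\varphi(a)}\,da+32B^2\le88B^2.$$

Since $\hat\Gamma_f^2\le H\sum_h\hat D_h(f)^2$, it follows that

$$\mathbb E\big[\mathbb E_f[N\hat\Gamma_f^2]\,\big|\,g\big]\le88H^2B^2\le22.$$

Now (K1), (K4) and (K5) give (c).

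**Part (d).** By (9) and $\varphi\ge\nu/(14B)$, we have $|\hat\Gamma_f|\le18HB/\nu\le9/\nu$. By (K4), $|K|\le\nu\Lambda$. ∎

### C.3 Proof of Lemma 4.3

Condition on the past and the current context. Since $\eta\le1/18$, property (d) gives

$$|X_f|\le\frac4{18}+\frac12+\frac2{324}<1.$$

**The true hypothesis.** For all real $z$, we have $\log(1+z+z^2)\ge z-z^2$. For $z\ge-1/2$, this follows from $\log(1+z)\ge z-z^2$. For $z<-1/2$, the left side is at least $\log(3/4)$ and the right side is below $-3/4$.

Write $K^*=K(g,f^*)$. By symmetry, $\mathbb EK^*=1-\beta(f^*)$. Using $\mathbb E[R^2\mid g]\le1$ and then (a),

$$\begin{aligned}\mathbb E\log W_{f^*}&\ge\eta\beta(f^*)+\eta\,\mathbb E\big[K^*(R+\hat\Gamma_{f^*})\big]+\eta^2\,\mathbb E(K^*)^2\\&\ge\eta\big(\beta(f^*)+(1-\beta(f^*))V^*_x\big)+\mathbb E\big[\eta^2(K^*)^2-\eta H\varepsilon|K^*|\big]\\&\ge\eta V^*_x-H^2\varepsilon^2/4.\end{aligned}\tag{10}$$

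The last step uses $\beta\ge0$ and $V^*_x\le1$.

**The average hypothesis.** Since $|X_f|\le1$,

$$W_f\le(1+X_f+X_f^2)(1+Z_f+Z_f^2)\le1+X_f+Z_f+2X_f^2+4Z_f^2.$$

Recall that $\kappa/\Lambda=18\eta\kappa$. The bound on $\mathbb E_f\beta$, together with (b) and (c), gives $\mathbb E\,\mathbb E_fX_f\le O(\eta^2\kappa)$. Next,

$$\mathbb E\,\mathbb E_fZ_f=\eta\,\mathbb E[(1-\beta(g))R]\le\eta\,\mathbb ER+18\eta^2\kappa.$$

Also $X_f^2\le3\eta^2(16+K^2\hat\Gamma_f^2+K^2)$ and $\mathbb E[Z_f^2\mid g]\le\eta^2K^2$. By (c), both quadratic terms average to $O(\eta^2\kappa)$. Since $\log y\le y-1$,

$$\mathbb E\log\mathbb E_fW_f\le\eta\,\mathbb ER+O(\eta^2\kappa). \tag{11}$$

**Conclusion.** The weight of $f^*$ starts at $1/|\mathcal F|$ and never exceeds one. Hence the sum over customers of $\log W_{f^*}-\log\mathbb E_fW_f$ is at most $\log|\mathcal F|$. Taking expectations and using (10) and (11) gives

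$$\eta\,\mathrm{Reg}_T\le L+O(\eta^2\kappa T).$$ ∎

### C.4 Proof of Theorem 4.4

We use the standard dual-descent reduction (see Balseiro et al., 2023). Take $M=1$ and $\mu_1=0$. Serve customer $t$ only if at least one unit of budget remains. This ensures feasibility, because $C_t\le1$.

Give Algorithm 1 the context $(x_t,\mu_t)$ and the profit $Y_t/(1+\mu_t)-C_t$. Then let $\mu_{t+1}$ be the projection of $\mu_t+(C_t-\rho)/(\rho\sqrt T)$ onto $[0,1/\rho]$.

Let $\tau$ be the number of customers served. Let $e_t\ge0$ be the expected regret of Algorithm 1 on customer $t$, given the past. We may continue the algorithm fictitiously after $\tau$, so $\mathbb E\sum_{t\le\tau}e_t\le\mathcal R$, where $\mathcal R$ is the bound of Theorem 4.1.

Weak duality gives $\mathrm{OPT}/T\le(1+\mu)\,\mathbb E_xV^*_{x,\mu}+\mu\rho$ for every $\mu\ge0$. Both $\mu_t$ and the event $\{t\le\tau\}$ are determined before $x_t$ is drawn. On that event,

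$$\mathbb E[R_t-\mu_t(C_t-\rho)\mid\text{past}]\ge\mathrm{OPT}/T-(1+1/\rho)e_t. \tag{12}$$

The gradients $C_t-\rho$ are bounded by one. Projected gradient ascent therefore guarantees, for every $\mu\in[0,1/\rho]$,

$$\sum_{t\le\tau}\mu_t(C_t-\rho)\ge\mu\sum_{t\le\tau}(C_t-\rho)-\sqrt T/\rho.$$

If $\tau=T$, take $\mu=0$. Otherwise more than $\rho T-1$ has been spent, and we take $\mu=1/\rho$. In both cases the right side is at least $T-\tau-(1+\sqrt T)/\rho$.

Summing (12) and using $\mathrm{OPT}/T\le1$, we conclude that

$$\mathbb E\sum_{t\le\tau}R_t\ge\mathrm{OPT}-(1+1/\rho)\mathcal R-(1+\sqrt T)/\rho.$$ ∎

### C.5 Proof of Theorem 4.5

Take $M=1$ and $\kappa=SA+1$, and tune as in Remark 3.2. The case $T<324\kappa L$ is again trivial.

For the current context, let $\mathcal W$ be spanned by the constants and the functions $f\mapsto f(x,s,a)$. Apply Lemma D.1 with cap $\Lambda$, and set $K=P$ and $\beta=1-\omega$. Draw $g\sim p$, play actions with $g(x,s_h,a_h)=0$, and use $\hat\Gamma_f=\sum_hf(x,s_h,a_h)\in[0,1]$.

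The telescoping argument of Fact 2.5 gives (a). Since $\hat\Gamma\in\mathcal W$ and $\hat\Gamma_g=0$, the left side of (b) is zero. Lemma D.1 gives $\mathbb E\,\mathbb E_fK^2\le\kappa$ and $|K|\le\Lambda$, which imply (c) and (d). Lemma 4.3 completes the proof. ∎

### C.6 Proof of Theorem 4.6

In both parts, every price equals $B/2$ and every win yields $B/2$ immediate conversions. Winning and losing are then two actions with zero immediate profit.

**Part 1.** We use the bound of Auer et al. (2002, Theorem 5.1 and its proof). Consider $S$ Bernoulli arms and $T'\ge S$ rounds. One uniformly random arm has mean $1/2+\Delta$, where $\Delta=\frac14\sqrt{S/T'}$, and the others have mean $1/2$. Every algorithm has expected regret at least $\sqrt{ST'}/20$ against the good arm.

Arrange $S-1$ cells as the internal nodes of a balanced binary tree with $S$ leaves. Wins and losses select a leaf, which yields $\sigma/2$ times its Bernoulli variable. The remaining cell is used for idle rounds after a leaf is reached.

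Following Agarwal et al. (2012), use $k=\lfloor\log n/\log S\rfloor$ contexts with independent good leaves. Show each context to $T'=\lfloor T/k\rfloor$ customers. There are at most $S^k\le n$ possible incremental-value functions, and we take these as $\mathcal F$.

We have $Y\le\sigma$, and $|v^*_x-B/2|\le\sigma\Delta/2\le B/2$ for large $T$. So Assumption 2.3 holds. The average regret is at least $k\sigma\sqrt{ST'}/40$, and $M\le3\sigma$.

**Part 2.** We use a combination lock with scrambled state labels; compare Tian et al. (2021). Draw a secret $\vartheta\in\{0,1\}^H$ uniformly. A customer starts in a good state and stays good after round $h$ exactly when $o_h=\vartheta_h$. Otherwise the customer is bad from then on. A customer who is still good after round $H$ yields $B/2$ extra conversions.

Each customer has a distinct context. For each context and round, an independent fair coin decides which of the two state labels denotes the good state. The policy that bids $B\vartheta_h$ in round $h$ is optimal in every state. These $2^H$ policies form the class, and $0\le v^*_x\le B$.

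The observed labels are independent fair bits. Until the first success, each customer therefore rules out at most one value of $\vartheta$. The probability of any success among the first $t$ customers is at most $t2^{-H}\le1/2$. Each customer contributes expected regret at least $B/4$. Some fixed choice of the secret and the coins attains at least the average regret. ∎

## D Technical Lemmas

In this section, $p$ is any distribution on $\mathcal F$, not necessarily of full support.

**Lemma D.1 (Capped reproducing kernel).** *Let $\mathcal W$ be a space of functions on $\mathcal F$ of dimension at most $r$, and let $c>0$ be a cap. There are $\omega:\mathcal F\to[0,1]$ and a symmetric function $P$ such that, for all $g\in\mathcal F$ and $w\in\mathcal W$,*

$$\mathbb E_f[P(g,f)w(f)]=\omega(g)w(g),$$

$$|P|\le c,\qquad \mathbb E_fP(g,f)^2\le c\,(1-\omega(g)),\qquad \mathbb E_f[1-\omega(f)]\le r/c.$$

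These constraints are convex in $(\omega,P)$, so finding the pair is a convex feasibility problem.

*Proof.* Let $\phi(f)$ be the vector of values of a basis of $\mathcal W$, and fix $\alpha>0$. For $\omega\in[0,1]^{\mathcal F}$, define

$$\Sigma=\alpha I+\mathbb E_f[\omega(f)\phi(f)\phi(f)^\top],\qquad e(f)=\phi(f)^\top\Sigma^{-1}\phi(f).$$

The map $\omega\mapsto c/(c+e)$ is continuous from the cube to itself. By Brouwer's theorem it has a fixed point. At that point,

$$\omega e=c(1-\omega),\qquad \mathbb E_f[\omega e]=\operatorname{tr}(I-\alpha\Sigma^{-1})\le r.$$

This proves the bound on $\mathbb E_f[1-\omega]$.

Set $P(g,f)=\omega(g)\omega(f)\,\phi(g)^\top\Sigma^{-1}\phi(f)$. Cauchy–Schwarz and $\omega e\le c$ give $|P|\le c$. Since $\mathbb E_f[\omega^2\phi\phi^\top]\preceq\Sigma$,

$$\mathbb E_fP(g,f)^2\le\omega(g)^2e(g)\le c\,(1-\omega(g)).$$

Finally,

$$\mathbb E_f[P(g,f)\phi(f)]=\omega(g)\phi(g)-\alpha\,\omega(g)\Sigma^{-1}\phi(g).$$

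The last term has norm at most $\omega(g)\sqrt{\alpha e(g)}\le\sqrt{\alpha c}$. The pairs $(\omega,P)$ lie in a compact set, and any limit point as $\alpha\to0$ has all the stated properties. ∎

**Lemma D.2 (Approximating hinges from below).** *For every $\delta\in(0,1]$, there is a space $\mathcal W$ of dimension at most $22S\ell/\delta$ with two properties. It contains the constants and all functions $f\mapsto b_f(s)$. For every hinge $u$, some $w\in\mathcal W$ satisfies*

$$0\le w\le u\ \text{ on }\mathcal F,\qquad \mathbb E_f(u-w)\le2\delta^2\,\mathbb E_fu+2B/T^2.$$

*Proof.* Rescale so that $2B=1$. Fix a cell, write $b=b_f(s)$, and consider the hinges $u=(b-m)_+$. Let

$$\psi(m)=\mathbb E_f(b-m)_+,\qquad \tau(m)=\mathbb P_f(b>m).$$

Both functions are nonincreasing, and $\psi\le\tau\le1$. If $\psi(m)\le T^{-2}$, take $w=0$.

Group the other values of $m$ by the pair

$$\Big(\big\lfloor\delta^{-1}\log(1/\psi(m))\big\rfloor,\ \big\lfloor\delta^{-1}\log(1/\tau(m))\big\rfloor\Big).$$

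Both entries are nondecreasing in $m$ and lie in $[0,2\ell/\delta]$. There are therefore at most $1+4\ell/\delta\le5\ell/\delta$ groups.

In each group, choose $m'$ so that the set $\{f:b>m'\}$ is smallest. This is possible because these sets are nested and $\mathcal F$ is finite. Add $\mathbf 1\{b>m'\}$ and $b\,\mathbf 1\{b>m'\}$ to $\mathcal W$.

For $m$ in this group, put $w=(b-m)\mathbf 1\{b>m'\}$. Then $0\le w\le u$. If $\{b>m\}=\{b>m'\}$, then $w=u$. Otherwise $m<m'$, and

$$\begin{aligned}\mathbb E_f(u-w)&\le(m'-m)\big(\tau(m)-\tau(m')\big)\\&\le(e^\delta-1)(m'-m)\,\tau(m')\\&\le(e^\delta-1)\big(\psi(m)-\psi(m')\big)\\&\le(e^\delta-1)(1-e^{-\delta})\,\psi(m)\ \le\ 2\delta^2\psi(m).\end{aligned}$$

The third line uses $\psi(m)-\psi(m')=\int_m^{m'}\tau$.

The hinges $(m-b)_+$ are handled by reflection. Summing over the cells and both orientations, and adding the constants and the coordinate functions, gives dimension at most $20S\ell/\delta+S+1\le22S\ell/\delta$. ∎
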